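# A Square-Root Barrier for the Stability of Minimum-Norm Interpolating Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Harzli et al. (2026) give conditions under which the prediction of a minimum-norm interpolating deep ReLU network moves by $O(n^{-\alpha})$ when one of its $n$ training examples is replaced. The data must come from a teacher with layer norms at most $B$, and the trained network must contain a stable sub-network followed by a nearly rank-one layer. Known risk bounds give $\alpha=1/2$, up to logarithms, from the teacher alone. We prove a matching lower bound. For every depth $L\ge2$ and every width of order at least $\ln^2 n$, we construct a distribution on which replacing a random example moves the prediction at a fresh test point by $\tilde\Omega(B^L/\sqrt n)$. This happens with probability $0.99$, whichever minimizer is returned. At fixed depth, one example thus matters as much as the whole training set, up to logarithms. In the construction, the first sub-network is arbitrarily stable and every layer after the first is arbitrarily close to rank one. The proof describes all minimum-norm interpolants of certain data sets and then stores an error-correcting code in their neurons.

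## 1 Introduction

**Background and motivation.** Replacing one of $n$ examples changes the output of a strongly regularized convex learner by $O(1/n)$ (Bousquet and Elisseeff, 2002). This is much less than its usual statistical error. One would like to know whether the implicit regularization of interpolating neural networks has a similar effect.

El Harzli et al. (2026) study this question for bias-free ReLU networks of minimum Euclidean norm. Their main theorem transfers a stability rate $n^{-\alpha}$ from a sub-network to the full network, provided that the next layer has stable rank $1+O(n^{-\alpha})$. They leave open whether stable sub-networks must exist. They also give an example with two training points in which the transfer fails without the rank condition.

The interesting range is $\alpha>1/2$. On noiseless data, two networks that both predict well are close to each other, so norm-based risk bounds already yield every $\alpha<1/2$. Moreover, the variance bound that El Harzli et al. derive from stability tends to zero only for $\alpha>1/2$. We ask whether any such exponent follows from a bounded teacher and low-rank bias, or from a stable sub-network and a weaker rank condition.

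**Technical contributions.** We show that at every fixed depth the worst-case stability of minimum-norm interpolation is $\tilde\Theta(B^L/\sqrt n)$. The lower bound holds even when the two structural conditions of El Harzli et al. are met at adjacent layers. We also show that a layer of stable rank $1+\delta$ can turn an arbitrarily stable sub-network into a network with instability $\tilde\Omega(\delta B^L/\sqrt n)$.

The usual route to instability, a near-tie between two solutions, is not enough here. If the tie is decided by a sample average, one random example reverses it with probability only $O(n^{-1/2})$. We need almost every new example to overturn the solution, and almost every test point to notice. We must also certify global optimality in a non-convex problem of arbitrary depth and width. The proof combines three arguments:

- A convex functional that cannot increase under ReLU identifies all minimum-norm interpolants of certain data sets. They correspond to probability distributions on a hypercube.
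- Further examples force the neurons to carry words of a linear code, and each random example erases some of the available words.
- A small linear change of coordinates makes the minimizer select the lexicographically largest surviving words. A new example usually erases a selected word, and its successor differs from it in a constant fraction of positions.

To our knowledge, this is the first lower bound for minimum-norm ReLU networks that attains the exponent $1/2$ under a random replacement and at an independent test point.

**Paper organization.** Section 2 fixes notation. Section 3 states and proves the main results, and Section 4 discusses their limitations. The appendices contain further implications, related work and two deferred proofs.

## 2 Preliminaries

**Neural networks.** Write $\sigma(t)=\max\{t,0\}$. A network of architecture $\langle L,d,d_0\rangle$ has input dimension $d_0$, hidden width $d$ and scalar output
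$$N(x;\theta)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)).$$
We denote the activations of layer $k$ by $N^{1:k}(x;\theta)$, with $N^{1:0}(x;\theta)=x$. We put $\|\theta\|^2=\sum_\ell\|W_\ell\|_F^2$.

**Stable rank.** We use the convention $\mathrm S(W)=\|W\|_F/\|W\|_2$.

**Training set.** A training set $D$ consists of $n\ge2$ independent examples from a distribution $p$. Inputs lie in the Euclidean unit ball and labels lie in $\{-1,+1\}$. The set $D^{(i)}$ is obtained by redrawing the $i$-th example.

**Minimum-norm interpolating neural network.** A *minimum-norm rule* $\mathcal T$ returns a global minimizer of $\|\theta\|^2$ subject to $N(x;\theta)=y$ for all $(x,y)\in D$. Ties may be broken in any way. We write $\hat\theta=\mathcal T(D)$ and $\hat\theta^{(i)}=\mathcal T(D^{(i)})$.

**Algorithmic stability.** Following El Harzli et al., who build on Kutin and Niyogi (2002), we call $\mathcal T$ *$\beta$-uniformly $\epsilon$-stable* if, for each $i$,
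$$\mathbb P\big(|N(x;\hat\theta)-N(x;\hat\theta^{(i)})|\le\epsilon\big)\ge1-\beta .$$
The probability is over $D$, the redrawn example and an independent test input $x$.

## 3 From one resampled example to the largest possible instability

We use the teacher assumption of El Harzli et al., with a teacher of the same depth as the trained network, and their notion of sub-network.

**Assumption 1 ($B$-admissible distribution).** Some network of architecture $\langle L,d,d_0\rangle$ with $\max_\ell\|W_\ell\|_F\le B$ fits every example in the support of $p$.

**Definition 2 (Sub-network).** For $1\le k\le L-1$, let $v_k$ be a leading unit right singular vector of $W_k$. The sub-network at position $k$ is $f_k(x;\theta)=v_k^\top N^{1:k-1}(x;\theta)$. We choose the sign of $v_k$ so that $\sum_{(x,y)\in D}y f_k(x;\theta)\ge0$.

The theorem of El Harzli et al. assumes that $f_k$ is $\epsilon$-stable and that $\mathrm S(W_k)\le1+a\epsilon$, where $\epsilon=n^{-\alpha}$. It states that, for large $n$, the network is then stable at level $O(1+B^{2L-k+1}+aB^{3L-k+1})\,\epsilon$.

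The following baseline needs neither condition. It is a routine consequence of published risk bounds (Appendix C.2), and we claim no novelty for it.

**Proposition 3.** Under Assumption 1, for every $\beta\in(0,1)$, every minimum-norm rule is $\beta$-uniformly $\epsilon$-stable with $\epsilon=C_\beta B^L\sqrt{L\ln^3 n/n}$. The same bound holds if the entire training set is redrawn.

Our first result says that low-rank bias cannot improve on this baseline.

**Main result 4 (sketch).** Fix any $\beta\in(0,1)$. There are $B$-admissible distributions on which no minimum-norm rule is $\beta$-uniformly $\epsilon$-stable unless
$$\epsilon=\Omega\Big(\frac{B^L}{\sqrt n\,\ln^{3/2}n}\Big).$$
On these distributions, layers $2,\dots,L$ are arbitrarily close to rank one.

Thus both the exponent $1/2$ and the factor $B^L$ in Proposition 3 are optimal. The sub-networks preceding the nearly rank-one layers obey the corresponding lower bound, with $B^{k-1}$ in place of $B^L$. For $\alpha>1/2$, the stable sub-network hypothesis therefore cannot be derived from the teacher and rank assumptions.

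Our second result keeps that hypothesis and relaxes the rank condition.

**Main result 5 (sketch).** For every $\delta\in(0,1/4]$, an arbitrarily stable sub-network followed by a layer of stable rank at most $1+\delta$ is compatible with instability
$$\Omega\Big(\frac{\delta B^L}{\sqrt n\,\ln^{3/2}n}\Big).$$

To transfer a rate $n^{-\alpha}$ with $\alpha>1/2$, one therefore needs $\delta=\tilde O(n^{1/2-\alpha})$. No constant tolerance is sufficient, however small.

### 3.1 Proof of the main results

Both results follow from one theorem, applied with $\gamma<\min\{\beta,1-\beta\}$. For Main result 4, take $\delta=1/4$.

**Theorem 6.** For every $\gamma\in(0,1)$ there are $c,C>0$ with the following property. Let $L\ge2$, $B^L\ge2$, $\delta\in(0,1/4]$ and $\eta>0$. Suppose that
$$n/\ln n\ge CB^{2L},\qquad d\ge C\ln^2n,\qquad d_0\ge n,$$
and put
$$\epsilon_n=\frac{c\,\delta B^L}{\sqrt n\,\ln^{3/2}n}.$$
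There is a finitely supported $B$-admissible distribution such that, for every minimum-norm rule and every $i$, the following hold together with probability at least $1-\gamma$:

1. $|N(x;\hat\theta)-N(x;\hat\theta^{(i)})|\ge\epsilon_n$.
2. Both networks satisfy $\mathrm S(W_1)\le1+\delta$, and $\mathrm S(W_k)\le1+\eta$ for all $k\ge2$.
3. $\sup_{\|x'\|\le1}|f_1(x';\hat\theta)-f_1(x';\hat\theta^{(i)})|\le\eta$.
4. $|f_k(x;\hat\theta)-f_k(x;\hat\theta^{(i)})|\ge\epsilon_n/B^{L-k+1}$ for $2\le k\le L-1$.

All labels in the construction are $+1$, and the lengths of the inputs carry the information. Indeed, by homogeneity, fitting $(x/y,1)$ is the same as fitting a positive regression target $y$ at $x$. Nonnegative labels are also the setting in which Timor et al. (2023, Theorem 4) prove a bias towards rank one. Appendix A gives a version with both labels at depth two.

**Some proof ideas.** A small fraction of the examples, the *anchors*, determine the form of the solution. It has one large neuron and several small neurons whose weights encode codewords. The remaining examples, the *probes*, require certain bits of certain codewords to vanish.

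To observe all anchors we need the code length $m$ to be $O(n/\ln n)$. A single code of that length would be exhausted by $n$ probes. We therefore give each probe one of $r=\Theta(\ln n)$ *selectors*, and keep one codeword for each pair of selectors. Each codeword then faces only $O(n/r)$ constraints, while any two probes still share a codeword. A new example influences a test point through this shared word.

#### 3.1.1 Interpolants as distributions on a hypercube

Put $P=B^L$. Let $M$ be an integer with $P^2/4\le M<d_0$, and set
$$\zeta=2/P,\qquad\kappa=M^{-1/2},\qquad\text{so that}\quad\kappa\le\zeta\le1.$$
Number the standard basis $e_0,\dots,e_{d_0-1}$, and define
$$z=\zeta e_0,\qquad\mathcal I=\{\pm e_1,\dots,\pm e_M\},\qquad\Sigma=\Big\{\sum_{j=1}^Ms_je_j:\ s_j\in\{-1,1\}\Big\}.$$
For a probability distribution $\mu$ on $\Sigma$, let
$$N_\mu(x)=P\big[(1-\delta)\,\sigma(x_0)+\delta\kappa\,\mathbb E_{s\sim\mu}\,\sigma(s^\top x)\big].$$
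For $\xi$ in the span of $\mathcal I$, this gives
$$N_\mu(z+\xi)=2(1-\delta)+\delta P\kappa\,\mathbb E_\mu\,\sigma(s^\top\xi).\tag{1}$$

**Lemma 7.**

(a) If $\mu$ has at most $d-1$ atoms, then $N_\mu$ is computed by a network with $\|W_\ell\|_F=B$ for all $\ell$ and
$$W_1^\top W_1=B^2\big[(1-\delta)\,e_0e_0^\top+\delta\kappa^2\,\mathbb E_\mu\,ss^\top\big].\tag{2}$$

(b) Suppose that $N(\cdot;\theta)$ agrees with some $N_{\mu^*}$ at $z$ and at all points $z+e$, $e\in\mathcal I$. Then $\|\theta\|^2\ge LB^2$.

(c) If equality holds in (b), there is a distribution $\mu$ for which $N(\cdot;\theta)=N_\mu$ and (2) holds. Moreover, $W_2,\dots,W_L$ have rank one, and $f_k=\pm N/B^{L-k+1}$ for $2\le k\le L-1$.

The proof is in Appendix C.1. The second term in the brackets of (2) annihilates $e_0$ and has trace $\delta<1-\delta$. Hence, whenever (2) holds, the leading singular value of $W_1$ is simple, and
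$$v_1=\pm e_0,\qquad\mathrm S(W_1)=(1-\delta)^{-1/2}<1+\delta.\tag{3}$$

#### 3.1.2 The distribution

We use the following result of Gallager (1963, Chapter 2). There is an absolute constant $\rho>0$ such that, for every sufficiently large multiple $m$ of $6$, some binary linear code $\mathcal C\subseteq\{0,1\}^m$ has these properties:

- It is defined by $m/2$ parity checks, each involving exactly six positions.
- Every nonzero codeword has at least $\rho m$ ones.

Such a code has dimension at least $m/2$ and contains the all-ones word $\mathbf 1$.

Set
$$\nu=\frac\gamma8,\qquad t=\Big\lceil\frac{\ln(1/\nu)}\rho\Big\rceil,\qquad m=6\Big\lfloor\frac{\nu n}{240\ln n}\Big\rfloor,\qquad r=\Big\lceil\frac{8tn}{\nu m}\Big\rceil,$$
and let $K=\binom r2$ and $M=1+r+m$. Implied constants below depend only on $\gamma$. If $C$ is large enough, then the code exists, $r=O(\ln n)$, and
$$m>4t,\qquad 3/n\le\nu,\qquad P^2/4\le M\le n/\ln n,\qquad 2K+2\le d.$$

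**States and the teacher.** A *state* is a pair $(g,b)\in\{0,1\}^r\times\{0,1\}^m$. We identify it with the vector
$$s=(1,\ 2g-\mathbf 1,\ 2b-\mathbf 1)\in\Sigma,$$
and also regard $g$ as a subset of $[r]$. Let $\mu^*$ give mass $1/(2K)$ to $(g,\mathbf 0)$ for each two-element set $g$, and mass $1/2$ to $(\emptyset,\mathbf 1)$. The teacher is $N_{\mu^*}$.

To a vector $\xi$ in the span of $\mathcal I$ with $\|\xi\|\le1$, we associate the input
$$x(\xi)=\frac{z+\xi}{N_{\mu^*}(z+\xi)},$$
with label $+1$. By (1), $\|x(\xi)\|\le2\sqrt2/3<1$, and
$$N_\mu(x(\xi))=1\iff\mathbb E_\mu\,\sigma(s^\top\xi)=\mathbb E_{\mu^*}\sigma(s^\top\xi).\tag{4}$$

Every affine function $\varphi(g,b)$ equals $s^\top\xi$ for a unique $\xi$ in the span of $\mathcal I$, and $\|\xi\|\le\|\xi\|_1=\max|\varphi|$. So every affine $\varphi$ with values in $[-1,1]$ defines an example. In particular, to a conjunction of $h$ literals we associate
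$$\varphi=\frac{\text{number of true literals}-(h-1)}h .$$
Then $\sigma(\varphi)$ is $1/h$ times the indicator of the conjunction. For distributions on states, (4) prescribes the probability of that conjunction.

**Anchors.** These are the examples given by:

- (A1) the vectors $\xi\in\{0\}\cup\mathcal I$;
- (A2) the conjunctions "$J\subseteq g$", for all $J\subseteq[r]$ of size two or three;
- (A3) for each parity check, the $32$ assignments to its six bits of $b$ that violate it.

There are $18m+O(r^3)$ anchors, which is at most $20m$ when $C$ is large.

**Probes.** For a selector $q\in[r]$ and positions $j_1,\dots,j_t\in[m]$, the corresponding probe is the example given by
$$\varphi=\sum_{l=1}^t3^{-l}b_{j_l}-(1-g_q),\qquad\text{for which}\qquad\sigma(\varphi)=g_q\sum_{l=1}^t3^{-l}b_{j_l}.\tag{5}$$
Every probe satisfies $\mathbb E_{\mu^*}\sigma(\varphi)=0$.

Let $p_0$ draw a uniform anchor with probability $\nu$. Otherwise, it draws a probe whose selector and positions are independent and uniform. The final distribution will be a small linear perturbation of $p_0$.

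Call a sample *complete* if it contains every anchor. There are at most $n$ anchors, and each has probability at least $\nu/(20m)\ge2\ln n/n$. A sample of size at least $n-1$ is therefore incomplete with probability at most
$$n\exp\big(-2(n-1)\ln n/n\big)\le3/n.\tag{6}$$

#### 3.1.3 Which interpolant is selected

For a sample $D$ and a pair $g\subseteq[r]$, consider all probes of $D$ whose selector lies in $g$. Let $\mathcal C_g(D)$ be the set of codewords vanishing at every position of these probes. Let $b^g(D)$ be the unique maximizer over $\mathcal C_g(D)$ of
$$\operatorname{val}(b)=\sum_{j=1}^m2^{-j}b_j .$$

Both $|g|$ and $\operatorname{val}(b)$ are linear forms in $s$. There is thus a symmetric matrix $H_0$ with $H_0e_0=0$ and $s^\top H_0s=|g|\operatorname{val}(b)$ on all states. Define
$$H=H_0+\|H_0\|_2\,I\succeq0,\qquad Q(\theta)=\operatorname{tr}(W_1HW_1^\top).$$
Let $\Theta_D$ be the set of maximizers of $Q$ among the minimum-norm interpolants of $D$.

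**Lemma 8.** Let $D$ be complete. Its minimum-norm interpolants have $\|\theta\|^2=LB^2$. At the probe $x$ indexed by $(q,j_1,\dots,j_t)$, every $\theta\in\Theta_D$ predicts
$$F_D(x)=1+\Gamma\sum_{\substack{|g|=2\\ q\in g}}\ \sum_{l=1}^t3^{-l}\,b^g_{j_l}(D),\qquad\text{where}\quad\Gamma=\frac{\delta P\kappa}{4(1-\delta)K}.\tag{7}$$

*Proof.* Write $b^g=b^g(D)$. Define $\hat\mu$ by placing, for each pair $g$, mass $1/(2K)$ on $(g,b^g)$ and mass $1/(2K)$ on $(\emptyset,\mathbf 1-b^g)$.

Under $\hat\mu$, the law of $g$ and the mean of each bit of $b$ are the same as under $\mu^*$. Also, $b$ is always a codeword, and $\sigma(\varphi)$ vanishes for every probe in $D$. By (4), $N_{\hat\mu}$ interpolates $D$. Lemma 7(a) realizes it with squared norm $LB^2$. By homogeneity and (A1), Lemma 7(b) applies to every interpolant, so this value is the minimum.

Now take any minimum-norm interpolant, and let $\mu$ be given by Lemma 7(c). The constraints (4) have the following consequences.

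- The anchor $\xi=-e_1$ forces $s_1=1$, so $\mu$ is supported on states.
- The anchors (A3) force $b\in\mathcal C$.
- The anchors (A2) force $|g|\le2$ and give each pair mass $1/(2K)$.
- The anchors (A1) give $\mu(q\in g)=(r-1)/(2K)$ for each $q$. The pairs use all of this mass, so singletons have mass zero.
- Since $\sigma(\varphi)\ge0$ in (5), the probes force $b\in\mathcal C_g(D)$ whenever $g$ is a pair.

By (2),
$$Q(\theta)=B^2\|H_0\|_2+\frac{B^2\delta\kappa^2}K\sum_{|g|=2}\mathbb E_\mu[\operatorname{val}(b)\mid g].$$
Each conditional expectation is at most $\operatorname{val}(b^g)$, and $\hat\mu$ attains all these bounds. Hence, if $\theta\in\Theta_D$, then $b=b^g$ almost surely given each pair $g$. Substituting in (1) and (5) gives (7). ∎

We now make norm minimization itself maximize $Q$. For $0<\tau<1/\|H\|_2$, let
$$T_\tau=(I-\tau H)^{-1/2}.$$
Let $p_\tau$ be obtained from $p_0$ by applying $T_\tau$ to every input, and define $T_\tau D$ in the same way. Given $\theta$, let $\tilde\theta$ be obtained by replacing $W_1$ with $W_1T_\tau$. This is a bijection on parameters, and
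$$N(T_\tau x;\theta)=N(x;\tilde\theta),\qquad\|\theta\|^2=\|\tilde\theta\|^2-\tau Q(\tilde\theta).\tag{8}$$

For small $\tau$, the inputs of $p_\tau$ lie in the unit ball. Take $\tilde\theta$ to be the realization of $N_{\mu^*}$ from Lemma 7(a). Since $Q\ge0$, all layers of the corresponding $\theta$ have norm at most $B$. Thus $p_\tau$ is $B$-admissible.

**Lemma 9.** Let $D$ be complete, let $\tau_j\downarrow0$, and let $\theta_j$ be any minimum-norm interpolant of $T_{\tau_j}D$. Then $(\theta_j)$ is bounded, and all its limit points lie in $\Theta_D$.

*Proof.* Fix $\theta'\in\Theta_D$. By (8) and the optimality of $\theta_j$,
$$\|\theta_j\|^2=\|\tilde\theta_j\|^2-\tau_jQ(\tilde\theta_j)\le LB^2-\tau_jQ(\theta')\le LB^2.$$
So $(\theta_j)$ is bounded and $\tilde\theta_j-\theta_j\to0$. Since $\tilde\theta_j$ interpolates $D$, Lemma 8 gives $\|\tilde\theta_j\|^2\ge LB^2$. The display then implies $Q(\tilde\theta_j)\ge Q(\theta')$. Every limit point therefore interpolates $D$, has squared norm at most $LB^2$, and has $Q$-value at least $Q(\theta')$. ∎

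#### 3.1.4 Replacing one example

**Lemma 10.** Under $p_0$, with probability at least $1-\gamma$, both $D$ and $D^{(i)}$ are complete, the test input $x$ is a probe, and
$$|F_D(x)-F_{D^{(i)}}(x)|\ge3^{-t}\,\Gamma .$$

*Proof.* Let $U$ consist of the $n-1$ common examples. Except with probability $3\nu$, the removed example, the new example and the test example are all probes. Condition on this event, and call their selectors $q$, $q'$ and $q''$. Each of the following fails with probability at most $\nu$:

- $U$ is complete, by (6).
- The three selectors are distinct, since $3/r\le\nu$.
- At most $2n/(\nu r)$ probes of $U$ have selector $q'$ or $q''$, by Markov's inequality.

Assume all three. None of them depends on the positions of the three distinguished probes.

Put $g=\{q,q''\}$ and $g'=\{q',q''\}$. Among the pairs containing $q''$, only $g$ is affected by the removed probe, and only $g'$ by the new one. Let $j_1,\dots,j_t$ be the test positions. By (7),
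$$F_D(x)-F_{D^{(i)}}(x)=\Gamma\sum_{l=1}^t3^{-l}\Delta_{j_l},\tag{9}$$
where
$$\Delta=\big(b^g(D)-b^g(U)\big)-\big(b^{g'}(D^{(i)})-b^{g'}(U)\big)\in\{-2,\dots,2\}^m.$$
Modulo two, $\Delta$ is the sum of the codewords
$$w=b^g(D)\oplus b^g(U)\oplus b^{g'}(U)\qquad\text{and}\qquad w'=b^{g'}(D^{(i)}).$$

We claim that $w\ne w'$ except with probability $\nu$. The subspace $\mathcal C_{g'}(D^{(i)})$ is cut out of $\mathcal C$ by at most
$$\frac{2tn}{\nu r}+t\le\frac m4+t<\frac m2$$
linear equations. It contains a nonzero word, so $w'\ne0$. This proves the claim when $w=0$.

Suppose that $w\neq0$. The word $w$ does not depend on the positions of the new probe. Except with probability $(1-\rho)^t\le\nu$, it has a one at one of these positions. But $w'$ vanishes at all of them, which proves the claim.

When $w\ne w'$, the distance of the code shows that $\Delta$ has at least $\rho m$ nonzero entries. The test positions are independent of $\Delta$. So, except with probability $\nu$, some $\Delta_{j_l}$ is nonzero. Let $l^*$ be the largest such index. Multiplying the sum in (9) by $3^{l^*}$ gives an integer congruent to $\Delta_{j_{l^*}}$ modulo $3$, hence a nonzero integer. The sum therefore has absolute value at least $3^{-t}$.

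The total failure probability is at most $8\nu=\gamma$. ∎

*Proof of Theorem 6.* We have $\kappa\ge\sqrt{\ln n/n}$, $K=O(\ln^2n)$ and $t=O(1)$. We can thus choose $c$, depending only on $\gamma$, so that $3^{-t}\Gamma\ge2\epsilon_n$.

Fix a complete $D$. We claim that, for all sufficiently small $\tau>0$, every minimum-norm interpolant $\theta$ of $T_\tau D$ satisfies item 2 and $\|v_1-e_0\|\le\eta/2$, as well as
$$|N(T_\tau x;\theta)-F_D(x)|\le\frac{\epsilon_n}2,\qquad|B^{L-k+1}f_k(T_\tau x;\theta)-F_D(x)|\le\frac{\epsilon_n}2\tag{10}$$
for all probes $x$ and all $2\le k\le L-1$.

Otherwise, Lemma 9 gives a sequence of counterexamples converging to a point of $\Theta_D$. At that point, Lemma 7(c) and (3) show that every layer has a simple leading singular value. The sums in Definition 2 are nonzero there, since $x_0>0$ and $N=1$ on $D$. The stable ranks, the signed vectors $v_k$ and the predictions therefore converge. By Lemmas 7 and 8 and (3), their limits satisfy all the required inequalities strictly. This is a contradiction.

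There are finitely many complete samples of size $n$, so one $\tau>0$ works for all of them. Take $p=p_\tau$. On the event of Lemma 10, items 2 and 3 hold by the claim. Items 1 and 4 follow from (10) and the triangle inequality. ∎

## 4 Conclusions, limitations, and future work

Under a bounded teacher, the worst-case stability of minimum-norm ReLU interpolation is $B^L/\sqrt n$, with upper and lower bounds differing by a factor $O(\sqrt L\ln^3n)$. A stable sub-network at one layer and near-rank-one matrices at all later layers do not improve this rate. For exponents above $1/2$, the theorem of El Harzli et al. needs both conditions at the same layer, and its rank tolerance must decay polynomially in $n$.

The lower bound is a minimax statement, and the distribution depends on $n$ and on the architecture. It rules out better guarantees that hold uniformly over admissible distributions, but it does not exhibit one distribution that is bad for all $n$. The perturbation $\tau$ is obtained by compactness. The result therefore concerns exact minimization and gives no quantitative conclusion for gradient methods.

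Two questions remain open. One is whether the construction extends to both labels at depth three or more. The other is the exact cost of a stable rank $1+\delta$, for which our lower bound is of order $\delta/\sqrt n$ and the bound of El Harzli et al. is of order $\delta$.

## Appendix A. Further implications of the results

**Stability cannot recover the variance.** El Harzli et al. bound the variance of the prediction by the Efron–Stein inequality:
$$\mathbb E_x\operatorname{Var}_D N(x;\hat\theta)\le\frac12\sum_{i=1}^n\mathbb E\big(N(x;\hat\theta)-N(x;\hat\theta^{(i)})\big)^2.$$
Take the distribution of Theorem 6 with $\gamma=1/2$ and $\delta=1/4$. The right-hand side is at least $n\epsilon_n^2/4=\Omega(B^{2L}/\ln^3n)$.

The left-hand side is at most $\mathbb E(N(x;\hat\theta)-1)^2$. On complete samples, (7) and (10) bound the error by $P\kappa$. On other samples the error is at most $2P$, because the product of the layer norms is at most $P$. By (6), the variance is $O(B^{2L}\ln n/n)$. Thus the inequality loses a factor $\Omega(n/\ln^4n)$, even if the stability is known exactly.

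**Both labels at depth two.**

**Proposition 11.** For $L=2$, the conclusions of Theorem 6 also hold for a $\sqrt2B$-admissible distribution under which each label has probability at least $7/16$.

*Proof.* Replace $N_\mu$ by $N_\mu'(x)=N_\mu(x)-(1-\delta)P\,\sigma(-x_0)$, and add the anchor $-x(0)$ with label $-1$. Whenever a probe $x(\xi)$ is drawn, replace it with probability $1/2$ by the input $(-z+\xi)/(2-2\delta)$ with label $-1$. The value of $N'_\mu$ at this input is $N_\mu(x(\xi))-2$. So both versions impose the same constraint and register the same changes.

It remains to replace Lemma 7. With $\Lambda$ as in Appendix C.1, put $\Lambda'(f)=\Lambda(f)-f(-z)/\zeta$. For $h(x)=\sigma(w^\top x)$ with $w\neq0$, convexity of $h$ gives $\Lambda(h)\ge\sigma(w_0)$. Together with Lemma 12, this yields
$$-\|w\|\le w_0\le\Lambda'(h)\le\Lambda(h)\le\|w\|.$$
The value $-\|w\|$ requires the direction $-e_0$. The value $\|w\|$ requires a direction in $\{e_0\}\cup\kappa\Sigma$.

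Every interpolant $\sum_ja_j\sigma(w_j^\top x)$ of a complete sample therefore satisfies
$$(2-\delta)P=\Lambda'(N)\le\sum_j|a_j|\,\|w_j\|\le\|\theta\|^2/2 .$$
In the case of equality, $|a_j|=\|w_j\|$ for all $j$. Units with $a_j<0$ have direction $-e_0$, and units with $a_j>0$ have directions in $\{e_0\}\cup\kappa\Sigma$. The values at $\pm z$ then give $N=N'_\mu$, and (2) holds with the coefficient of $e_0e_0^\top$ doubled.

Conversely, these conditions realize any $N'_\mu$ with at most $d-2$ atoms, using layers of norm $\sqrt{2-\delta}\,B$. We still have $v_1=e_0$ and $\mathrm S(W_1)<1+\delta$. The rest of the proof applies with $2(2-\delta)B^2$ in place of $LB^2$. ∎

## Appendix B. Additional related work

**Lower bounds on stability.** Xu et al. (2012) use ties to show that sparse methods are not uniformly stable, which is a statement about worst-case samples. Rubinstein and Simma (2010) study random samples and finite classes with several risk minimizers, where the probability of a switch is of order $n^{-1/2}$. Rangamani et al. (2020) relate the stability of kernel interpolation to the conditioning of the kernel matrix. The closest example for deep ReLU networks is that of El Harzli et al., which has sample size two, depth three and width two.

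**Badly behaved empirical minimizers.** Shalev-Shwartz et al. (2010) use a small perturbation to make a bad empirical minimizer unique. Feldman (2016) uses packings and error-correcting codes to create many well-separated candidates, some of which survive the sample. We borrow both ideas. Here they must be implemented through the data alone, since the model and the norm are prescribed.

**Exact minimum-norm solutions.** Convex duality describes optimal two-layer networks and their non-uniqueness (Bach, 2017; Wang et al., 2020). Wang and Pilanci (2023) connect the dual constraint with zonotopes and combinatorial optimization. Ergen and Pilanci (2021) treat deep networks under special assumptions on the data. Lemma 7 is a dual-certificate argument in this tradition. It uses the comparison between path norms and layer norms (Neyshabur et al., 2015). Its extension through depth is modelled on the contraction property of Dirichlet forms.

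## Appendix C. Omitted proofs

### C.1 Proof of Lemma 7

For a function $f:\mathbb R^{d_0}\to\mathbb R$, define
$$\Lambda(f)=\frac{f(z)}\zeta+\kappa\sum_{e\in\mathcal I}\big(f(z+e)-f(z)\big).$$
Since $\sum_{e\in\mathcal I}\sigma(s^\top e)=M$ for all $s\in\Sigma$, equation (1) gives $\Lambda(N_\mu)=P$ for every $\mu$.

Applying a ReLU can increase $\Lambda$, so we work with a convex upper bound. For $A\subseteq\mathcal I$, set $\omega_A=\sigma(1/\zeta-\kappa|\mathcal I\setminus A|)$ and
$$\mathcal E_A(f)=\omega_A\,\sigma(f(z))+\kappa\sum_{e\in A}\big(f(z+e)-f(z)\big),\qquad\mathcal E(f)=\max_{A\subseteq\mathcal I}\mathcal E_A(f).$$
The functional $\mathcal E$ is subadditive and positively homogeneous. Taking $A=\mathcal I$ shows that $\Lambda\le\mathcal E$.

**Lemma 12.**

1. Every $f$ satisfies $\mathcal E(\sigma\circ f)\le\mathcal E(f)$ and $\mathcal E(-\sigma\circ f)\le\mathcal E(-f)$.
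2. Let $h(x)=\sigma(w^\top x)$ with $w\ne0$. Then $\mathcal E(h)\le\|w\|$, with equality only if $w/\|w\|\in\{e_0\}\cup\kappa\Sigma$. Moreover, $\mathcal E(-h)<\|w\|$.

*Proof.* **Statement 1.** Given $A$, let $A'=\{e\in A:f(z+e)>0\}$. If $f(z)\le0$, then
$$\mathcal E_A(\sigma\circ f)=\kappa\sum_{e\in A'}f(z+e)\le\mathcal E_{A'}(f).$$
If $f(z)>0$, then
$$\mathcal E_A(\sigma\circ f)=\big(\omega_A-\kappa|A\setminus A'|\big)f(z)+\kappa\sum_{e\in A'}\big(f(z+e)-f(z)\big)\le\mathcal E_{A'}(f),$$
because $\sigma(a)-a'\le\sigma(a-a')$ for $a'\ge0$. This proves the first inequality.

Since $\sigma$ is nondecreasing and $1$-Lipschitz,
$$\mathcal E(-\sigma\circ f)=\kappa\sum_{e\in\mathcal I}\sigma\big(\sigma(f(z))-\sigma(f(z+e))\big)\le\kappa\sum_{e\in\mathcal I}\sigma\big(f(z)-f(z+e)\big).\tag{11}$$
The right-hand side is at most $\mathcal E_A(-f)$ for $A=\{e:f(z+e)<f(z)\}$. This proves the second inequality.

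**Statement 2.** Let $f(x)=w^\top x$ and $w'=(w_1,\dots,w_M)$. Given $A$, let $\lambda M$ be the number of indices $j$ for which exactly one of $\pm e_j$ lies in $A$. Then $|\mathcal I\setminus A|\ge\lambda M$. Since $\zeta\ge\kappa$, we get $\zeta\omega_A\le1-\lambda$. Also, $\|\kappa\sum_{e\in A}e\|=\sqrt\lambda$. By Cauchy–Schwarz,
$$\mathcal E_A(f)\le(1-\lambda)\,\sigma(w_0)+\sqrt\lambda\,\|w'\|\le\sqrt{1-\lambda(1-\lambda)}\;\|w\|.$$
Statement 1 now gives $\mathcal E(h)\le\|w\|$. Equality requires $\mathcal E_A(f)=\|w\|$ for some $A$ with $\lambda\in\{0,1\}$. If $\lambda=0$, this forces $w=\|w\|e_0$. If $\lambda=1$, then $\mathcal E_A(f)=\kappa s^\top w$ with $s=\sum_{e\in A}e\in\Sigma$, so $w=\|w\|\kappa s$.

Finally, if $w_0\le0$, then $h(z)=0$ and $\mathcal E(-h)=0$. If $w_0>0$, then (11) gives $\mathcal E(-h)\le\kappa\|w'\|_1\le\|w'\|<\|w\|$. ∎

**Proof of part (a).** Write $N_\mu(x)=P\sum_{j=1}^du_j^2\,\sigma(\bar w_j^\top x)$, where $u$ is a nonnegative unit vector and each $\bar w_j\in\{e_0\}\cup\kappa\Sigma$. Give $W_1$ the rows $Bu_j\bar w_j^\top$. Set $W_\ell=Buu^\top$ for $1<\ell<L$, and $W_L=Bu^\top$. This network has the required properties.

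**Proof of part (b).** Let $\pi_1$ be the vector of row norms of $W_1$. For $\ell\ge2$, put $\pi_\ell=|W_\ell|\pi_{\ell-1}$, where the absolute value is entrywise. Write $\pi(h)$ for the entry belonging to a unit $h$, and call the unit *live* if $\pi(h)>0$. Units that are not live compute the zero function.

We show by induction on the layer that every live hidden unit satisfies
$$\mathcal E(h)\le\pi(h),\qquad\mathcal E(-h)<\pi(h).\tag{12}$$
Lemma 12 covers the first layer. In a later layer, write $h=\sigma\circ\psi$ with $\psi=\sum_ja_jh_j$, where the sum is over the live units of the preceding layer. Subadditivity gives
$$\mathcal E(\pm\psi)\le\sum_j|a_j|\,\mathcal E\big(\pm\operatorname{sign}(a_j)h_j\big)\le\sum_j|a_j|\,\pi(h_j)=\pi(h).\tag{13}$$
Thus $\mathcal E(h)\le\mathcal E(\psi)\le\pi(h)$. If some $a_j$ is positive, then (13) is strict for $-\psi$, so $\mathcal E(-h)\le\mathcal E(-\psi)<\pi(h)$. Otherwise $h$ is identically zero, and $\mathcal E(-h)=0<\pi(h)$. This proves (12).

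Inequality (13) also applies to the output $\psi=N$, with $\pi_L$ on the right. Moreover, $\|\pi_\ell\|\le\|W_\ell\|_F\|\pi_{\ell-1}\|$ by Cauchy–Schwarz. Using the AM–GM inequality in the last step, we obtain
$$P=\Lambda(N)\le\mathcal E(N)\le\pi_L\le\prod_{\ell=1}^L\|W_\ell\|_F\le\Big(\frac{\|\theta\|^2}L\Big)^{L/2}.\tag{14}$$
Hence $\|\theta\|^2\ge LB^2$.

**Proof of part (c).** Now every inequality in (14) is an equality. All layers have Frobenius norm $B$, and $\|\pi_\ell\|=B^\ell$. Put $u_\ell=\pi_\ell/B^\ell$. Equality in Cauchy–Schwarz, row by row, gives
$$|W_\ell|=B\,u_\ell u_{\ell-1}^\top\qquad(2\le\ell\le L).$$
So a weight in these layers is nonzero exactly when it joins two live units.

By (12), equality in (13) for $+\psi$ forces every nonzero $a_j$ to be positive and the corresponding unit to satisfy $\mathcal E(h_j)=\pi(h_j)$. If that unit is not in the first layer, Lemma 12 shows that equality holds in (13) for its pre-activation too. Working backwards from the output, we find that $W_\ell=Bu_\ell u_{\ell-1}^\top$ for all $\ell\ge2$, and that $\mathcal E(h)=\pi(h)$ for every live first-layer unit.

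By Lemma 12, each nonzero row $w_j$ of $W_1$ has direction $\bar w_j\in\{e_0\}\cup\kappa\Sigma$. All later weights are nonnegative, so the later ReLUs act as the identity. Therefore
$$N(x)=B^{L-1}u_1^\top\sigma(W_1x)=P\sum_j\frac{\|w_j\|^2}{B^2}\,\sigma(\bar w_j^\top x).$$
The coefficients $\|w_j\|^2/B^2$ sum to one. Since $N(z)=2(1-\delta)$, those with direction $e_0$ sum to $1-\delta$. The others, divided by $\delta$, define a distribution $\mu$ on $\Sigma$ for which $N=N_\mu$ and (2) holds.

Finally, for $2\le k\le L-1$ we have $v_k=\pm u_{k-1}$, and so
$$f_k(x)=\pm B^{k-2}u_1^\top\sigma(W_1x)=\pm N(x)/B^{L-k+1}.$$
∎

### C.2 Proof of Proposition 3

Let $\mathcal H$ be the class of depth-$L$ networks whose layers all have Frobenius norm at most $B$. We use two published results.

- On the unit ball, the worst-case Rademacher complexity of $\mathcal H$ satisfies $R_n\le(\sqrt{2L\ln2}+1)B^L/\sqrt n$ (Golowich et al., 2018, Theorem 1).
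- Suppose that the squared loss is bounded by $b$ on a class of worst-case Rademacher complexity $R_n$. With probability at least $1-\gamma$, every interpolant in the class has risk $O\big(R_n^2\ln^3n+b\ln(1/\gamma)/n\big)$ (Srebro et al., 2010, Theorem 1).

A minimum-norm interpolant has $\|\hat\theta\|^2\le LB^2$, so the product of its layer norms is at most $B^L$. After rescaling the layers, its function belongs to $\mathcal H$. Admissibility implies $B^L\ge1$, so we may take $b=4B^{2L}$.

Apply the second result with $\gamma=\beta/4$, and then Markov's inequality at the test example $(x,y)$. With probability at least $1-\beta/2$,
$$|N(x;\hat\theta)-y|\le\tfrac12\,C_\beta B^L\sqrt{L\ln^3n/n}.$$
The same holds for any other training set with the same distribution, however it is coupled with $D$. A union bound and the triangle inequality finish the proof. ∎
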